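# One Division Beyond Additive Decompositions: Structure and Learnability of Bounded Positive Separable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor Separation Learning (TSL) replaces additive decompositions by a signed sum of $r$ products of positive univariate functions. We ask how far such a model can be from an additive one. We prove that if it is bounded by one on the product of the feature ranges, then it is uniformly within $\varepsilon$ of a ratio of two additive models of interaction order $O(r^2\log 2r+r\log(1/\varepsilon))$. This order depends neither on the number of features nor on the size of the coefficients, which may cancel to any extent. It is optimal up to a constant factor once $\log(1/\varepsilon)$ exceeds a constant multiple of $r\log 2r$. No dimension-free bound holds without the division, or without positivity. As a consequence, for fixed $r$ and fixed accuracy, a greedy rule list learns these models under every feature distribution, given bounded responses with constant noise variance. Its running time is polynomial in the number of features and the number of values per feature. For independent features, the ordinary ANOVA decomposition truncated at order $40r+33\log(1/\varepsilon)$ already has $L^2$ error at most $\varepsilon$, which is optimal up to constants.

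## 1. Introduction

Additive models are easy to read and easy to fit, since a sum of terms in at most $K$ features is linear in its components. Their weakness is that they lose all interactions of order above $K$. Liu and Hiabu (2026) proposed *Tensor Separation Learning* (TSL) as an alternative. A TSL model with $R$ stages has the form

$$
m(\mathbf x)=\sum_{\ell=1}^{r}\lambda_\ell\,\phi_\ell(\mathbf x),\qquad
\phi_\ell(\mathbf x)=\prod_{j=1}^p h_{\ell j}(x_j),\qquad \lambda_\ell\in\mathbb R,\quad h_{\ell j}\ge 0, \tag{1}
$$

with $r\le 2R$, so every term can involve all $p$ features. Liu and Hiabu motivate the positive factors by stability and ease of interpretation. They prove an approximation rate and leave learning guarantees open.

Two questions decide what this model class gains. How far beyond additive models does (1) reach? And can it be learned when $p$ is large and the features are dependent? With factors of arbitrary sign, a single product can be a parity function, which has no low-order structure and is believed hard to learn under noise. We show that positivity changes both answers, even though the coefficients $\lambda_\ell$ remain signed and unrestricted.

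We prove three results for models (1) that are bounded by one on the product of the feature ranges:

- **Gated additive representation.** The model is uniformly within $\varepsilon$ of a sum of at most $r$ low-order additive models, each switched off by a gate that depends on one additive score. This sum is a ratio of two additive models of order $K=O(r^2\log 2r+r\log(1/\varepsilon))$ (Theorem 4.1). For sufficiently small $\varepsilon$, order $\Omega(r\log(1/\varepsilon))$ is necessary (Proposition 5.3).
- **Learning under arbitrary dependence.** Suppose each feature takes at most $G$ values, the response is bounded, and the noise variance is constant. Then a greedy rule list learns the model in time $(1+pG)^{O(K)}$ (Theorem 5.1). Nothing is assumed about the feature distribution, its support, or the identifiability of the factors.
- **Rank controls interaction order.** For independent features, the ANOVA components decay exponentially beyond order $O(r)$, at a rate independent of $p$ (Theorem 5.2).

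## 2. Related Work

### 2.1 Separation Learning

Beylkin et al. (2009) used sums of separable functions for regression. The approximation theory of these models asks how well they represent smooth functions (Bazarkhanov & Temlyakov, 2015; Liu & Hiabu, 2026). We ask which simpler models represent them. Existing fitting guarantees use, for example, a good initialization (Suzuki et al., 2016) or an integer programming oracle for nonnegative tensors (Bugg et al., 2022). The distribution-free guarantees of Goel and Klivans (2019) for neural networks use norm bounds on inputs and weights. We know of no earlier distribution-free algorithm for the signed class (1) that is polynomial in $p$ for every fixed rank and accuracy.

### 2.2 Polynomial and Rational Approximation

Linial et al. (1993) introduced learning through low-order concentration. The quantity bounded in Theorem 5.2 is noise stability at a parameter above one, which Chandrasekaran et al. (2026) study for circuits. Beigel et al. (1995) and Klivans et al. (2004) combine halfspaces by adding rational approximants, and we combine gates in the same way.

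The closest classical result is the geometrically convergent rational approximation of $e^{-t}$ on $[0,\infty)$ (Cody et al., 1969). Applied term by term to (1), it gives a ratio of order $O(r\log(\Lambda/\varepsilon))$, where $\Lambda=\sum_\ell|\lambda_\ell|\|\phi_\ell\|_\infty$. But $\Lambda$ is not controlled by the size of $m$, and removing it is the main work of this paper. For univariate exponential sums, coefficient-free inequalities are known (Borwein & Erdélyi, 1996).

### 2.3 Mixtures of Product Distributions

In mixture learning, the data distribution itself has the form (1) with positive coefficients (Feldman et al., 2008). Moments of order $O(r)$ determine such a mixture (Chen & Moitra, 2019; see also Gordon & Schulman, 2021). Our Lemma A.1 is a quantitative form of the algebra behind this fact. Diakonikolas and Kane (2024) use related moment recurrences to handle cancellation in ReLU networks with Gaussian inputs. In our learning problem, the feature distribution is arbitrary and unrelated to (1).

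### 2.4 Rule List Lineage

Our estimator follows the covering strategy of Rivest (1987). Blum and Singh (1990) gave a distribution-free learner for Boolean functions of a fixed number of conjunctions, the closest noiseless analogue of our problem. Rules with regression models at the leaves appear in Holmes et al. (1999), and Juba (2017) studies the search for a subpopulation that admits a good linear fit. Our contribution is to prove that such a subpopulation always exists for bounded models (1).

## 3. Limitations of Additive and Signed Separable Models

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$, and let $\|\cdot\|_\infty$ be the supremum over $\mathcal X$. The data may occupy any subset of $\mathcal X$. Write $\mathcal P_r$ for the functions (1) with bounded measurable factors. Besides TSL, this class contains all networks of $r$ axis-aligned Gaussian radial basis functions. A function has *order at most $K$* if it is a sum of bounded functions of at most $K$ features each. We write $[k]=\{1,\dots,k\}$, and logarithms are natural.

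Three examples constrain any general representation of $\mathcal P_r$.

**Additive models miss a single positive product.** A polynomial within $1/3$ of $\prod_j x_j$ on $\{0,1\}^p$ has degree at least $\kappa\sqrt p$, for an absolute $\kappa>0$ (Nisan & Szegedy, 1994). By duality, some signed measure $\nu$ of total variation one annihilates all functions of lower order and gives the product an integral of at least $1/3$. Under the feature distribution $|\nu|$, every such function therefore has $L^2$ error at least $1/3$.

**Division does not help for signed factors.** Let $\chi=\prod_jx_j$ on $\{-1,1\}^p$. If $B>0$ and $\|\chi-A/B\|_\infty<1$, then $A\chi>0$ everywhere. Hence $A$ is correlated with $\chi$ under the uniform distribution, and must have order $p$.

**Bounded models can have huge coefficients.** For $g=\sum_j g_j(x_j)$, the function $\sinh(\eta g)/\eta$ is one TSL stage. As $\eta\to0$ it tends to $g$, while both of its products diverge. Severe cancellation is thus the way TSL represents even an ordinary additive model.

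## 4. Method

We first give the representation (Section 4.1), and then derive a fitting procedure from it (Section 4.2).

### 4.1 Gated Additive Representation

A *gate* is a function

$$
\omega(\mathbf x)=\bigl(s(\mathbf x)/T\bigr)^{2k},\qquad s(\mathbf x)=\sum_{j=1}^p s_j(x_j),\qquad 0\le s_j\le1,\quad T\ge1,\quad k\in\mathbb N .
$$

Its order is at most its exponent $2k$. The multiplier $1/(1+\omega)$ is near one when the score $s$ is well below $T$, and near zero when $s$ is well above $T$. It plays a role similar to the backbone of a TSL stage.

**Theorem 4.1 (Gated Additive Representation).** *There is an absolute constant $C$ with the following property. Let $p,r\ge1$ and $0<\varepsilon\le 1/2$, and put*

$$
K=\bigl\lceil C\bigl(r^2\log 2r+r\log(1/\varepsilon)\bigr)\bigr\rceil. \tag{2}
$$

*For every $m\in\mathcal P_r$ with $\|m\|_\infty\le1$ there are at most $r$ pairs $(q_c,\omega_c)$, $c\in\mathcal C$, such that each $q_c$ has order at most $K/2$, the $\omega_c$ are gates whose exponents sum to at most $K/2$, and*

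$$
\Bigl\|m-\sum_{c\in\mathcal C}\frac{q_c}{1+\omega_c}\Bigr\|_\infty\le\varepsilon. \tag{3}
$$

*More strongly, with $w_L=\prod_{c\notin L}\omega_c$ and $q_L=\sum_{c\in L}q_c$,*

$$
\sum_{L\subseteq\mathcal C}w_L\,(m-q_L)^2\le\varepsilon^2\sum_{L\subseteq\mathcal C}w_L\qquad\text{at every point of }\mathcal X. \tag{4}
$$

*In particular, $\|m-A/B\|_\infty\le\varepsilon$ for the functions $A=\sum_Lw_Lq_L$ and $B=\sum_Lw_L\ge1$, both of order at most $K$.*

The proof, in Appendix A, has three steps. First, we group the products into clusters whose members are uniformly close outside a set of at most $\binom r2$ features. The sum over each cluster is bounded in terms of $r$ alone, so all unbounded cancellation takes place within clusters. Second, we show that one additive score governs a whole cluster. Where the score is large the cluster sum is negligible, and where it is small the sum is close to a low-order function. Third, a gate joins these two regimes.

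### 4.2 Fitting

Assume now that each feature takes at most $G$ values, as it does after histogram binning. Fix $K$ as in (2). A *rule* is a set $\{\mathbf x:\mathbf x_S=\mathbf a_S\}$ with $|S|\le K$. There are at most

$$
D=(1+pG)^K
$$

rules, and their indicators span the functions of order at most $K$. The weights in (4) are nonnegative combinations of these indicators, which has the following consequence.

**Proposition 4.2 (A Good Rule Always Exists).** *Let $m\in\mathcal P_r$ with $\|m\|_\infty\le1$. For every distribution $Q$ on $\mathcal X$ there are a rule $E$ and a function $q$ of order at most $K$ such that*

$$
Q(E)\ge\frac1{2D},\qquad \mathbb E_Q\bigl[(m-q)^2\mid E\bigr]\le2\varepsilon^2 .
$$

The proof is in Appendix B. Since $Q$ is arbitrary, the proposition applies again after the observations in $E$ are removed. This gives a stagewise procedure.

**Algorithm 1: Rule List with Additive Leaves**

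*Input:* $n$ observations, the rank bound $r$, and the accuracy $\varepsilon$.

1. Call a rule eligible if it contains at least a fraction $1/(2D)$ of the remaining observations.
2. For each eligible rule, fit a function of order at most $K$ by least squares to the remaining observations in the rule.
3. Append the rule with the smallest mean squared residual, together with its fit, to the list. Remove its observations.
4. Repeat while more than $\varepsilon^2n$ observations remain.

*Output:* the predictor $\hat m$ that applies the fit of the first matching rule, clipped to $[-1,1]$, and returns zero if no rule matches.

## 5. Theoretical Analysis

### 5.1 Learning under Arbitrary Feature Distributions

**Theorem 5.1 (Distribution-Free Learning).** *Let each feature take at most $G$ values, and let $(X,Y)$ have any distribution with $|Y|\le1$. Suppose that some $m\in\mathcal P_r$ with $\|m\|_\infty\le1$ satisfies*

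$$
\mathbb E\bigl[(Y-m(X))^2\mid X\bigr]\le\sigma^2\quad\text{almost surely}. \tag{5}
$$

*Let $0<\varepsilon\le1/2$ and $0<\delta<1$. Given $n\ge C'D^3\varepsilon^{-8}\log(2/\delta)$ independent observations, where $C'$ is an absolute constant, Algorithm 1 uses $\operatorname{poly}(n,D)$ arithmetic operations. With probability at least $1-\delta$, its output satisfies*

$$
\|Y-\hat m(X)\|_{2}\le\sigma+4\varepsilon .
$$

*If $\mathbb E[Y\mid X]=m(X)$ and $\operatorname{Var}(Y\mid X)=\sigma^2$ is constant, this gives $\|\hat m-m\|^2_{L^2(P_X)}\le8\sigma\varepsilon+16\varepsilon^2$.*

The proof is in Appendix B. The algorithm does not need to know $\sigma$. Because $D\ge 2^K\ge1/\varepsilon$, the required sample size and running time at constant confidence are

$$
(1+pG)^{O(r^2\log 2r+r\log(1/\varepsilon))}.
$$

Condition (5) tolerates uniformly small misspecification, so the theorem also covers continuous features. Suppose that $\mathcal X=[0,1]^p$ and that $m$ is $H$-Lipschitz in the maximum norm. Rounding each feature to one of $G=\lceil H/\varepsilon\rceil$ bin centers preserves (5) with $\sigma+\varepsilon$ in place of $\sigma$. The resulting error is at most $\sigma+5\varepsilon$.

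### 5.2 Independent Features

For independent features, let $m=\sum_{S\subseteq[p]}m_S$ be the orthogonal ANOVA decomposition. In this setting no gates are needed.

**Theorem 5.2 (Rank Controls Interaction Order).** *For every $p$, every product distribution on $\mathcal X$, and every $m\in\mathcal P_r$,*

$$
\sum_{S\subseteq[p]}\Bigl(\frac{17}{16}\Bigr)^{|S|}\|m_S\|_2^2\le 11^r\,\|m\|_4^2 . \tag{6}
$$

*Hence discarding all components of order above $40r+33\log(1/\varepsilon)$ changes $m$ by at most $\varepsilon\|m\|_4$ in $L^2$.*

The proof, in Appendix C, scans the features and tests one product at a time by orthogonal projection. A rejection annihilates the tested product, so fewer than $r$ rejections occur along any contributing path. Long runs without a rejection carry little mass, because a nonnegative product with much variation is concentrated on a rare event.

By the triangle inequality, for independent features and any square-integrable response, the best additive model of this order comes within $\varepsilon$ of the RMSE of every model in $\mathcal P_r$ bounded by one. The first example of Section 3 shows that this fails for dependent features.

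### 5.3 Sharpness

**Proposition 5.3 (Lower Bounds).** *There is an absolute $\kappa>0$ such that, for all $r\ge1$ and $0<\varepsilon\le1/2$, each of the following holds for some $p$ and some $m\in\mathcal P_r$ on binary features with $\|m\|_\infty\le1$.*

*(a) If $A$ and $B>0$ have order at most $K$ and $\|m-A/B\|_\infty\le\varepsilon$, then*

$$
K\ge\max\Bigl\{r-1,\ \kappa\, r\log\frac1{r\varepsilon}-r\Bigr\}.
$$

*(b) Under the uniform distribution, every function within $\varepsilon$ of $m$ in $L^2$ has order at least $\max\{r,\log_2(1/\varepsilon)\}-1$.*

The proof is in Appendix D. By part (a), the optimal order of a uniform ratio approximation is $\Theta(r\log(1/\varepsilon))$ once $\log(1/\varepsilon)$ exceeds a large constant times $r\log2r$. Part (b) matches Theorem 5.2 up to constants.

The proof also shows that $\mathcal P_r$ contains every parity on $r-1$ features. A statistical query algorithm with tolerance $d^{-1/3}$ needs $\Omega(d^{1/3})$ queries to learn a class containing $d$ orthogonal $\pm1$-valued functions to classification error $1/4$ (Blum et al., 1994). Taking $d=\binom p{r-1}$ shows that, for such algorithms, the exponent of $p$ must grow at least linearly in $r$. With signed factors one can take $d=2^p$ already at rank one.

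## 6. Discussion

*Limitations.* Theorem 5.1 concerns the TSL model class. It does not analyze the fitting procedure of Liu and Hiabu, and it returns a rule list rather than a sum of products. Its running time is polynomial only for fixed $r$ and $\varepsilon$, and the constants are far too large for practical use. When the noise variance varies with $X$, the guarantee is relative to its largest value. Theorems 4.1 and 5.1 also require a bound on $m$ over the whole product space, including points outside the support. By rescaling, a bound $M\ge1$ replaces $\varepsilon$ by $\varepsilon/M$ in (2).

*Future work.* At constant accuracy, the best order of a ratio approximation lies between $r-1$ and $O(r^2\log 2r)$. We do not know whether learning is possible in time $(pG)^{f(r)}\operatorname{poly}(1/\varepsilon)$ for some function $f$, or whether the constant-variance assumption can be removed.

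## 7. Conclusion

A bounded signed sum of a few positive products is close to a ratio of two low-order additive models, in every dimension and however strongly its terms cancel. For $L^2$ approximation, the division is dispensable under independence and necessary under general dependence. Positivity, which Liu and Hiabu imposed for stability and interpretation, thus also yields polynomial-time learning at fixed rank and accuracy, under the assumptions of Theorem 5.1.

## A. Proof of the Gated Additive Representation

In Lemmas A.2 and A.3, the space $\mathcal X$ is finite and every factor $h_{\ell j}$ has maximum one. Section A.4 reduces the theorem to this case. For $I\subseteq[p]$, write $\phi_{\ell,I}=\prod_{j\in I}h_{\ell j}$. This function is nonnegative and has maximum one.

### A.1 An Interpolation Inequality

The first lemma bounds a sum of products without reference to its coefficients. It is a multilinear form of Newton interpolation.

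**Lemma A.1.** *Let $\gamma_\ell$ and $y_{\ell b}$ be real numbers, for $\ell\in[d]$ and $b\in[N]$. For $S\subseteq[N]$ put*

$$
M(S)=\sum_{\ell=1}^d\gamma_\ell\prod_{b\in S}y_{\ell b},\qquad \ell(S,b)=1+|S\cap[b-1]|.
$$

*If $|M(S)|\le M_0$ whenever $|S|<d$, then*

$$
|M([N])|\le M_0\sum_{|S|<d}\ \prod_{b\in S}\bigl(1+|y_{\ell(S,b),b}|\bigr)\prod_{b\notin S}|y_{\ell(S,b),b}| .
$$

*Proof.* Expand the monomial $z_1\cdots z_N$ from left to right. In a term that already contains $i<d$ differences, replace the next variable $z_b$ by $y_{i+1,b}+(z_b-y_{i+1,b})$. Stop expanding a term once it contains $d$ differences.

A stopped term vanishes at each point $(y_{\ell1},\dots,y_{\ell N})$, because its $\ell$-th difference does. The other terms are

$$
\prod_{b\in S}\bigl(z_b-y_{\ell(S,b),b}\bigr)\prod_{b\notin S}y_{\ell(S,b),b},\qquad |S|<d .
$$

Evaluate the expansion at the $d$ points and sum with weights $\gamma_\ell$. Multiplying out the differences produces only values $M(S')$ with $S'\subseteq S$. The triangle inequality gives the bound. ∎

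### A.2 Confining the Cancellation

**Lemma A.2.** *Let $m=\sum_{\ell=1}^r\lambda_\ell\phi_\ell$ with $\|m\|_\infty\le1$. There are a set $J\subseteq[p]$ with $|J|\le\binom r2$ and a partition $\mathcal C$ of $[r]$ such that, for every $c\in\mathcal C$:*

*(a) $\|\phi_{i,[p]\setminus J}-\phi_{\ell,[p]\setminus J}\|_\infty\le1/20$ for all $i,\ell\in c$;*

*(b) the cluster sum $m_c=\sum_{\ell\in c}\lambda_\ell\phi_\ell$ satisfies $\|m_c\|_\infty\le\Lambda_c:=(41r^3)^{r|c|}$.*

*Proof.* Put $\zeta=1/(20r^3)$. Start with the complete graph on $[r]$ and with $I=J=\emptyset$. For $j=1,\dots,p$, add $j$ to $I$. If some current edge $\{i,\ell\}$ now satisfies $\|\phi_{i,I}-\phi_{\ell,I}\|_\infty\ge\zeta$, choose one such edge and delete it. In that case also record $I_{i\ell}=I_{\ell i}=I$, add $j$ to $J$, and reset $I$ to $\emptyset$.

Let $\mathcal C$ be the set of connected components of the final graph. The recorded intervals are pairwise disjoint, and $|J|\le\binom r2$.

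(a) The set $[p]\setminus J$ consists of at most $|J|+1\le r^2$ maximal intervals. Each of them was the current interval at a step without a deletion. On each, the two products joined by a surviving edge therefore differ by less than $\zeta$. All factors lie in $[0,1]$, so by telescoping the two products differ by at most $r^2\zeta$ on $[p]\setminus J$. Two members of a component are joined by fewer than $r$ edges, and $r^3\zeta=1/20$.

(b) Fix $c$, and take $i\notin c$ and $\ell\in c$. The edge $\{i,\ell\}$ was deleted. Put $\varphi=\phi_{i,I_{i\ell}}$ and $\psi=\phi_{\ell,I_{i\ell}}$. We claim that $\|\varphi-\alpha\psi\|_\infty\ge\zeta/2$ for all real $\alpha$. For $\alpha<0$ the norm is at least one, by nonnegativity. For $\alpha\ge0$ we have $|1-\alpha|\le\|\varphi-\alpha\psi\|_\infty$, since both functions have norm one. Hence $\zeta\le\|\varphi-\psi\|_\infty\le2\|\varphi-\alpha\psi\|_\infty$.

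By duality there is a signed measure $\nu_{i\ell}$ on $\prod_{j\in I_{i\ell}}\mathcal X_j$, of total variation at most $2/\zeta$, with $\int\varphi\,d\nu_{i\ell}=1$ and $\int\psi\,d\nu_{i\ell}=0$. Let $I_i=\bigcup_{\ell\in c}I_{i\ell}$ and $\nu_i=\bigotimes_{\ell\in c}\nu_{i\ell}$, and define

$$
U_ig(\mathbf x)=g(\mathbf x)-\phi_{i,I_i}(\mathbf x_{I_i})\int g(\mathbf y,\mathbf x_{[p]\setminus I_i})\,d\nu_i(\mathbf y).
$$

Then $U_i\phi_i=0$, and $U_i\phi_\ell=\phi_\ell$ for every $\ell\in c$. The operator norm of $U_i$ for $\|\cdot\|_\infty$ is at most $1+(2/\zeta)^{|c|}\le(41r^3)^{|c|}$.

The operators $U_i$, $i\notin c$, act on disjoint sets of features, so they commute. Their product therefore annihilates every $\phi_i$ with $i\notin c$ and fixes every $\phi_\ell$ with $\ell\in c$. Thus $m_c=\bigl(\prod_{i\notin c}U_i\bigr)m$, and (b) follows. ∎

### A.3 One Score Governs a Cluster

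We use two facts about univariate polynomials. Let $\|\cdot\|$ denote the supremum norm on $[0,1]$, and let $\Delta_\eta^N$ be the $N$-th forward difference with step $\eta$.

The first is Whitney's theorem with the constant of Sendov (1987). For every continuous $v$ and every $N\ge1$ there is a polynomial $P$ of degree less than $N$ with

$$
\|v-P\|\le6\sup\bigl\{|\Delta_\eta^Nv(z)|:\ 0\le z\le z+N\eta\le1\bigr\}. \tag{7}
$$

For the second, let $|P|_1$ be the sum of the absolute values of the coefficients of $P$. Then

$$
|P|_1\le3\cdot6^{N}\|P\|\qquad\text{if }\deg P\le N. \tag{8}
$$

To see this, expand $P$ in the shifted Chebyshev polynomials $\mathcal T_i(2z-1)$, $i\le N$. The expansion coefficients are at most $2\|P\|$ in absolute value. The monomial coefficients of $\mathcal T_i(2z-1)$ alternate in sign, so their absolute values sum to $\mathcal T_i(3)\le6^i$.

Set $C_0=32\cdot24^2$ and $C_1=56C_0$.

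**Lemma A.3.** *Let $g=\sum_{\ell=1}^d\lambda_\ell\phi_\ell$, with $\|g\|_\infty\le1$ and $\|\phi_\ell-\phi_1\|_\infty\le1/20$ for all $\ell$. Put $s(\mathbf x)=\sum_j(1-h_{1j}(x_j))$. Then:*

*(a) $|g|\le6^de^{-s/7}$ everywhere;*

*(b) for every integer $k\ge\max\{2d,4C_0\}$ there is a function $q$ of order less than $k$ such that, everywhere,*

$$
|g-q|\le\max\bigl\{2^{-k},\,(C_1s/k)^k\bigr\}.
$$

*Proof.* Choose $\mathbf a$ with $h_{1j}(a_j)=1$ for all $j$. Then $\phi_\ell(\mathbf a)\ge19/20$ for all $\ell$. Fix $\mathbf x$. For $Z\subseteq[p]$, let $\mathbf x^Z$ agree with $\mathbf x$ on $Z$ and with $\mathbf a$ elsewhere. Define

$$
\gamma_\ell=\lambda_\ell\phi_\ell(\mathbf a),\qquad
\beta_{\ell j}=\frac{h_{\ell j}(x_j)}{h_{\ell j}(a_j)},\qquad
\beta_\ell(Z)=\prod_{j\in Z}\beta_{\ell j}=\frac{\phi_\ell(\mathbf x^Z)}{\phi_\ell(\mathbf a)} .
$$

Then $g(\mathbf x^Z)=\sum_\ell\gamma_\ell\beta_\ell(Z)$ and $s=\sum_j(1-\beta_{1j})$. For every $Z$,

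$$
0\le\beta_\ell(Z)\le\tfrac{20}{19},\qquad|\beta_\ell(Z)-\beta_1(Z)|\le\tfrac1{19}+\tfrac1{20}<\tfrac12-e^{-1}. \tag{9}
$$

**Decay.** Collect the features greedily into groups on which the numbers $1-\beta_{1j}\in[0,1]$ have sum in $[1,2)$. This leaves a remainder with sum below one, and the number $N$ of groups exceeds $(s-1)/2$. If $N=0$, then $s<1$ and (a) is trivial.

Otherwise, add the remainder to the last group and call the groups $Z_1,\dots,Z_N$. We have $\beta_1(Z_b)\le e^{-1}$, so (9) gives $\beta_\ell(Z_b)\le1/2$ for all $\ell$. Apply Lemma A.1 with $y_{\ell b}=\beta_\ell(Z_b)$. Each $M(S)$ is a value of $g$, so we may take $M_0=1$. This gives

$$
|g(\mathbf x)|\le2^{-N}\sum_{i<d}\binom Ni3^i\le2^{-N}6^{d-1}\sum_{i\ge0}\binom Ni2^{-i}=6^{d-1}(3/4)^N\le6^de^{-s/7},
$$

which proves (a).

**Variation of the factors.** We claim that, for every $\ell$,

$$
\sum_j|\beta_{\ell j}-1|\le V:=4s+2. \tag{10}
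$$

The set $Z$ of features with $\beta_{\ell j}>1$ contributes at most $\beta_\ell(Z)-1\le1/19$. Collect the other features into groups on which the numbers $1-\beta_{\ell j}$ have sum in $[1,2)$, with a remainder below one. On each group $Z'$ we have $\beta_\ell(Z')\le e^{-1}$, and hence $\beta_1(Z')\le1/2$ by (9). The group therefore contributes at least $1-\beta_1(Z')\ge1/2$ to $s$. So there are at most $2s$ groups, and (10) follows.

Telescoping the product and using (9) also gives

$$
|\beta_\ell(Z)-1|\le\min\Bigl\{1,\ 2\sum_{j\in Z}|\beta_{\ell j}-1|\Bigr\}. \tag{11}
$$

**The approximant.** Define the polynomial

$$
u(z)=\sum_\ell\gamma_\ell\prod_j\bigl(1+z(\beta_{\ell j}-1)\bigr)=\sum_{i=0}^pu_iz^i .
$$

As a function of $\mathbf x$, the coefficient $u_i$ has order at most $i$. We take $q=\sum_{i<k}u_i$, which is the truncated anchored decomposition of $g$ at $\mathbf a$.

For $z\in[0,1]$ we have $u(z)=\mathbb E\,g(\mathbf x^Z)$, where $Z$ contains each feature independently with probability $z$. Hence $\|u\|\le1$ and $u(1)=g(\mathbf x)$.

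**Finite differences.** Let $N\ge2d$, $0\le z\le z+N\eta\le1$ and $2\eta V\le1$. Independently assign each feature to $Z_0$ with probability $z$, to each of $Z_1,\dots,Z_N$ with probability $\eta$, and to none of these sets otherwise. Then

$$
\Delta_\eta^Nu(z)=\sum_{S\subseteq[N]}(-1)^{N-|S|}u(z+|S|\eta)=\mathbb E\sum_\ell\gamma_\ell\beta_\ell(Z_0)\prod_{b=1}^N\bigl(\beta_\ell(Z_b)-1\bigr).
$$

Apply Lemma A.1 inside the expectation, with coefficients $\gamma_\ell\beta_\ell(Z_0)$ and with $y_{\ell b}=\beta_\ell(Z_b)-1$. Now $M(S)$ is a signed sum of $2^{|S|}$ values of $g$, so we may take $M_0=2^d$. By (11),

$$
|\Delta_\eta^Nu(z)|\le4^d\sum_{|S|<d}\mathbb E\prod_{b\in[N]\setminus S}\Bigl(2\sum_{j\in Z_b}|\beta_{\ell(S,b),j}-1|\Bigr).
$$

Multiply out the last product. The sets $Z_b$ are disjoint, so only choices of distinct features contribute, and each choice occurs with probability $\eta^{N-|S|}$. By (10), the expectation is at most $(2\eta V)^{N-|S|}\le(2\eta V)^{N/2}$. There are at most $2^N$ sets $S$, and $4^d\le2^N$. Therefore

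$$
|\Delta_\eta^Nu(z)|\le(32\eta V)^{N/2}. \tag{12}
$$

**From differences to coefficients.** Let $\tau=\min\{1,k/(C_0V)\}$ and $v(z)=u(\tau z)$. For $N\ge k$, an admissible step for $v$ in (7) corresponds to a step $\eta\le\tau/N\le1/(C_0V)$ for $u$. By (7) and (12), there are polynomials $P_N$ of degree less than $N$ with $\|v-P_N\|\le6\cdot24^{-N}$. We take $P_N=v$ when $N>p$. Applying (8) to each $P_{N+1}-P_N$ gives

$$
|v-P_k|_1\le\sum_{N\ge k}3\cdot6^N\cdot12\cdot24^{-N}=48\cdot4^{-k}\le2^{-k}.
$$

If $\tau=1$, then $|g(\mathbf x)-q(\mathbf x)|\le\sum_{i\ge k}|u_i|\le|v-P_k|_1\le2^{-k}$.

If $\tau<1$, we use $\|P_k\|\le2$ and (8) to get $|v|_1\le6^k+1$. Hence $|q(\mathbf x)|\le\tau^{-k}(6^k+1)$, and so $|g(\mathbf x)-q(\mathbf x)|\le(7/\tau)^k$. In this case $V>k/C_0\ge4$, which implies $V\le8s$. Thus $7/\tau\le C_1s/k$, and (b) follows. ∎

### A.4 Proof of Theorem 4.1

**Reduction.** At a fixed point, (4) says that $m-q_L$ has $L^2$ norm at most $\varepsilon$ when $L$ is drawn with probability proportional to $w_L$. Round the factors finely enough to finitely many nonnegative values, and rescale. This gives a model in $\mathcal P_r$ that is bounded by one and uniformly within $\varepsilon/2$ of $m$. By the triangle inequality, it suffices to prove (4) for this model with $\varepsilon/2$ in place of $\varepsilon$.

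Identify feature values on which all factors agree, so that $\mathcal X$ is finite. Discard zero products, and absorb the maxima of the factors into the coefficients.

**Gating one cluster.** In the setting of Lemma A.3, take $k\ge\max\{2d,2C_1\}$ and $\omega=(2C_1s/k)^{2k}$. This is a gate with $T=k/(2C_1)\ge1$. Part (b) of the lemma gives $(g-q)^2\le4^{-k}(1+\omega)$.

If $s\le k/(4C_1)$, then $\omega g^2\le4^{-k}$. Otherwise, part (a) gives $\omega g^2\le36^de^{-k/(14C_1)}\omega$. In both cases,

$$
(g-q)^2+\omega g^2\le2\cdot36^de^{-k/(14C_1)}(1+\omega). \tag{13}
$$

Now take $J$ and $\mathcal C$ from Lemma A.2. For each cluster $c$ and each value of $\mathbf x_J$, the function $m_c(\mathbf x_J,\cdot)/\Lambda_c$ satisfies the hypotheses of Lemma A.3 on the remaining features, with $d=|c|$. Its products $\phi_{\ell,[p]\setminus J}$ do not depend on $\mathbf x_J$, so neither does its gate.

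By (13), some $k_c=O(r|c|\log2r+\log(1/\varepsilon))$ yields a gate $\omega_c$ with exponent $2k_c$ and a function $q_c$ of order at most $|J|+k_c$ such that

$$
\frac{(m_c-q_c)^2+\omega_cm_c^2}{1+\omega_c}\le\Bigl(\frac{\varepsilon}{2r}\Bigr)^2. \tag{14}
$$

Since $\sum_c|c|\le r$, we have $|J|+2\sum_ck_c\le K/2$ when the constant in (2) is large enough.

**Combining the clusters.** Fix a point, and draw $L$ with probability proportional to $w_L$. Since $\sum_Lw_L=\prod_c(1+\omega_c)$, each $c$ belongs to $L$ with probability $1/(1+\omega_c)$. The left side of (14) is then $\mathbb E(m_c-\mathbf 1_{c\in L}\,q_c)^2$. Minkowski's inequality over the at most $r$ clusters gives

$$
\bigl(\mathbb E(m-q_L)^2\bigr)^{1/2}\le\varepsilon/2,
$$

as required. Finally, $\mathbb E\,q_L=\sum_cq_c/(1+\omega_c)=A/B$, so (3) follows from (4) by Jensen's inequality. ∎

## B. Proofs for the Rule List

**Proof of Proposition 4.2.** Each ratio $s/T$ in a gate is a combination of at most $pG$ indicators $\mathbf 1\{x_j=a\}$, with coefficients in $[0,1]$. Multiplying out gives $w_L=\sum_E\alpha_{L,E}\mathbf 1_E$, where $E$ ranges over rules and $\alpha_{L,E}\ge0$. If the gates have exponents $2k_c$, then

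$$
\sum_{L,E}\alpha_{L,E}\le\prod_c\bigl(1+(pG)^{2k_c}\bigr)\le D .
$$

By (4) and $\sum_Lw_L\ge1$,

$$
\sum_{L,E}\alpha_{L,E}\int_E\bigl(2\varepsilon^2-(m-q_L)^2\bigr)\,dQ\ge\varepsilon^2 .
$$

One of the integrals is therefore at least $\varepsilon^2/D$. Both conclusions follow for that $E$ and $q=q_L$. ∎

**Proof of Theorem 5.1.** We may assume $\sigma\le2$. The rule $\mathcal X$ is always eligible, and no rule is selected twice. So there are at most $D$ rounds, each with at most $D$ least squares problems in at most $D$ unknowns. This gives the running time.

*Noise.* Consider the sets $F$ obtained by removing a union of rules from a rule. There are at most $D2^D$ of them. By (5), the variable $\mathbf 1_F(X)\bigl((Y-m(X))^2-\sigma^2\bigr)$ has nonpositive mean, and it lies in $[-4,4]$. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta/2$,

$$
\frac1n\sum_{i:\,X^{(i)}\in F}\Bigl(\bigl(Y^{(i)}-m(X^{(i)})\bigr)^2-\sigma^2\Bigr)\le\frac{\varepsilon^4}{2D}\qquad\text{for all such }F. \tag{15}
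$$

*Training error.* Assume (15). In any round, apply Proposition 4.2 to the empirical distribution of the remaining observations. It provides an eligible rule $E$ and a function $q$. The remaining observations in $E$ are exactly the observations in one of the sets $F$, and there are at least $\varepsilon^2n/(2D)$ of them.

On these observations, the mean square of $Y-m$ is at most $\sigma^2+\varepsilon^2$ by (15), and the mean square of $m-q$ is at most $2\varepsilon^2$. The least squares fit on $E$ thus has root mean squared residual at most $\sigma+3\varepsilon$. The selected rule does at least as well, and clipping cannot increase a residual. At most $\varepsilon^2n$ observations are left over, each with loss at most one. The empirical squared error of $\hat m$ is therefore at most $(\sigma+3\varepsilon)^2+\varepsilon^2$.

*Generalization.* We use the standard pseudo-dimension bound (Anthony & Bartlett, 1999, Chapters 11 and 17–19). Consider a linear space of dimension at most $d$, with its functions clipped to $[-1,1]$. If

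$$
n\ge C''\xi^{-2}\bigl(d\log(2/\xi)+\log(1/\delta')\bigr)
$$

for an absolute constant $C''$, then with probability at least $1-\delta'$ the empirical and population squared errors differ by at most $\xi$, uniformly over this class.

For a fixed ordered list of rules, the possible outputs form such a class with $d=D^2$. There are at most $(D+1)^D$ lists. Take $\xi=\varepsilon^2$ and $\delta'=\delta(D+1)^{-D}/2$, which the assumed sample size permits. With probability at least $1-\delta$ overall,

$$
\|Y-\hat m(X)\|_2^2\le(\sigma+3\varepsilon)^2+2\varepsilon^2\le(\sigma+4\varepsilon)^2 .
$$

Under the last hypothesis of the theorem, the left side equals $\sigma^2+\|\hat m-m\|^2_{L^2(P_X)}$. ∎

## C. Proof of the Interaction Order Bound

Discard products that vanish almost surely, and normalize the factors so that $\|h_{\ell j}\|_2=1$. Put

$$
\theta_{\ell j}=\operatorname{Var}(h_{\ell j})=1-(\mathbb Eh_{\ell j})^2\in[0,1).
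$$

Let $P_{\ell j}$ be the orthogonal projection onto $h_{\ell j}$ in feature $j$, and let $P_{\ell j}^\perp=I-P_{\ell j}$.

**A tree of projections.** We process the features in order, starting with all products *live*. At feature $j$ we test one live product $\ell$ and branch in two. One branch applies $P_{\ell j}$. The other, called a *rejection*, applies $P_{\ell j}^\perp$ and removes $\ell$ from the live set.

A rejection annihilates $\phi_\ell$. A path with no live products therefore annihilates $m$, and we delete it. Each remaining complete path $\pi$ has at most $r-1$ rejections and defines an orthogonal projection $\Pi_\pi$. Distinct paths have orthogonal ranges, as one sees at the first feature where they differ.

To choose the tested products, we cut each path into *blocks*. Starting at the first unprocessed feature, take the shortest interval on which some live product has $\sum_j\theta_{\ell j}\ge1$. Call this block *full*, and call the smallest such $\ell$ its *leader*. If there is no such interval, the block consists of all remaining features, and its leader is the smallest live index. Within a block, test the leader until it is rejected, and afterwards always test the smallest live index.

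Every product that is live at the start of a block has $\sum_j\theta_{\ell j}<2$ on that block. A block with $t$ rejections tests at most $t+1$ products. So along a path $\pi$ with $N(\pi)$ blocks, the values $\theta_{\ell j}$ of the tested factors sum to at most $2(N(\pi)+r)$.

**Interaction order along a path.** Let $\alpha=1/16$ and $W_j=I+\alpha(I-\mathbb E_j)$, where $\mathbb E_j$ averages over feature $j$. The left side of (6) equals $\langle m,W_1\cdots W_pm\rangle$. For a function $g$ of feature $j$,

$$
\operatorname{Var}(g)\le2\operatorname{Var}(P_{\ell j}g)+2\operatorname{Var}(P_{\ell j}^\perp g)\le2\theta_{\ell j}\|P_{\ell j}g\|_2^2+2\|P_{\ell j}^\perp g\|_2^2 .
$$

In the order of positive semidefinite operators, this gives

$$
W_j\preceq e^{2\alpha\theta_{\ell j}}P_{\ell j}+e^{2\alpha}P_{\ell j}^\perp .
$$

The inequality is preserved on tensoring with the positive operator $W_{j+1}\cdots W_p$. Apply it at each node of the tree in turn, with $\ell$ the product tested there. A path accumulates a weight of at most $\exp\bigl(4\alpha(N(\pi)+r)+2\alpha r\bigr)$, so

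$$
\langle m,W_1\cdots W_pm\rangle\le e^{3r/8}\sum_\pi e^{N(\pi)/4}\,\|\Pi_\pi m\|_2^2. \tag{16}
$$

**Long paths carry little mass.** The *signature* of a path is the list $(t_1,\dots,t_N)$ of its numbers of rejections per block. In a block with $t\ge1$ rejections, the rejected products are the leader and the $t-1$ smallest other live indices. By induction, the signature determines all blocks and their leaders. Since $\sum_bt_b\le r-1$, there are at most $\binom{N+r-1}{r-1}$ signatures of length $N$.

Fix a signature of length $N$. All blocks except possibly the last are full, so at least $N-r$ blocks are full and free of rejections. Let $F$ be the set of features in all such blocks. Let $U$ be the product, over $j\in F$, of the factor of the leader of the block containing $j$. Then $\|U\|_2=1$. Because the factors are nonnegative,

$$
\|U\|_1^2=(\mathbb EU)^2=\prod_{j\in F}(1-\theta_{\mathrm{leader},j})\le e^{-(N-r)} .
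$$

This is the only use of positivity in the proof.

The paths with this signature have orthogonal ranges, all contained in the space of functions $U(\mathbf x_F)g(\mathbf x_{[p]\setminus F})$. By the inequalities of Bessel, Hölder and Jensen,

$$
\sum_{\pi\text{ with this signature}}\|\Pi_\pi m\|_2^2\le\mathbb E\bigl[(\mathbb E_F[Um])^2\bigr]\le\|U\|_{4/3}^2\|m\|_4^2\le e^{-(N-r)/2}\|m\|_4^2 .
$$

Here $\mathbb E_F$ averages over the features in $F$, and the last step uses $\|U\|_{4/3}^2\le\|U\|_1\|U\|_2$.

**Summation.** Substituting into (16) bounds the left side of (6) by

$$
e^{7r/8}\sum_{N\ge0}\binom{N+r-1}{r-1}e^{-N/4}\,\|m\|_4^2=\Bigl(\frac{e^{7/8}}{1-e^{-1/4}}\Bigr)^r\|m\|_4^2\le11^r\|m\|_4^2 .
$$

The truncation bound follows because $(17/16)^{40}>11$ and $(17/16)^{33}>e^2$. This proves Theorem 5.2. ∎

## D. Proof of the Lower Bounds

**Parities and conjunctions.** We use the standard interpolation trick attributed to Ben-Or. On $\{-1,1\}^{r-1}$, the expression $\prod_j(z+x_j)$ is a polynomial of degree $r-1$ in $z$. Its value at $z=0$ is a fixed linear combination of its values at $z=2,\dots,r+1$, and each of these is a positive product. Hence the parity on $r-1$ features lies in $\mathcal P_r$.

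Section 3 now gives the bound $r-1$ in part (a) of Proposition 5.3, and orthogonality gives it in part (b). The conjunction of $k$ uniform bits has a top ANOVA component of norm $2^{-k}$. Taking $k=\lceil\log_2(1/\varepsilon)\rceil-1$ completes the proof of (b).

**Dependence on the accuracy.** By Newman (1974), there is an absolute $\kappa>0$ such that every rational function with numerator and denominator of degree at most $k$ has uniform distance at least $e^{-(k+1)/\kappa}$ from $e^{-t}$ on $[0,\infty)$. An error of at most $r\varepsilon$ therefore requires

$$
k\ge k_0:=\kappa\log\frac1{r\varepsilon}-1 .
$$

Put $F_i(\mathbf t)=r^{-1}\sum_{\ell\le i}e^{-t_\ell}$ for $0\le i\le r$. We claim that if polynomials $A$ and $B\not\equiv0$ in $i$ variables satisfy

$$
|BF_i-A|\le\varepsilon B\qquad\text{on }[0,\infty)^i, \tag{17}
$$

then $B$ has total degree at least $ik_0$. The case $i=0$ is trivial.

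For $i\ge1$, let $k$ be the degree of $B$ in $t_i$. Since $|A|\le2B$ on the orthant, $A$ also has degree at most $k$ in $t_i$. Fix $t_1,\dots,t_{i-1}\ge0$ so that $B$ does not vanish identically in $t_i$. After cancelling common factors, $r(A/B-F_{i-1})$ is a rational function of $t_i$ within $r\varepsilon$ of $e^{-t_i}$. Hence $k\ge k_0$.

Now divide (17) by $t_i^k$ and let $t_i\to\infty$. The coefficients $A_k$ and $B_k\not\equiv0$ of $t_i^k$ satisfy (17) in $i-1$ variables. By induction, $\deg B\ge k+\deg B_k\ge ik_0$, which proves the claim.

To pass to binary features, take $r$ disjoint groups of $N^2$ features with values in $\{0,1\}$. Let $t_\ell$ be the sum of group $\ell$ divided by $N$. Then $m^{[N]}=F_r(\mathbf t)$ belongs to $\mathcal P_r$ and takes values in $[0,1]$.

Suppose that every $m^{[N]}$ has a ratio approximation as in (a) of order less than $rk_0$. Average its numerator and denominator over all permutations within groups (Minsky & Papert, 1969). This gives polynomials in $\mathbf t$ of total degree less than $rk_0$ that satisfy (17), with $i=r$, on the grid $\{0,1/N,\dots,N\}^r$.

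Normalize their joint coefficient vector to have norm one, and pass to a convergent subsequence as $N\to\infty$. The limit $(A,B)\neq(0,0)$ satisfies (17) on the whole orthant. Moreover $B\not\equiv0$, since otherwise (17) would force $A\equiv0$. This contradicts the claim, so some $m^{[N]}$ requires order at least $rk_0$. Choosing either this model or the parity, whichever gives the larger bound, proves (a). ∎
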